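# Multigrid De-regularization: Optimal Iteration and Sample Complexity of DrMMD Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the (de)-regularized maximum mean discrepancy (DrMMD) moves particles, by closed-form updates, towards a target known only through samples. Its existing guarantees assume regularity of the unknown trajectory. They require polynomially many iterations and exponentially many samples in the inverse accuracy. We determine the complexity of the method for smooth positive densities on the torus, with a Gaussian or sufficiently smooth Matérn kernel. Let the regularization parameter and step size sweep repeatedly from coarse to fine scales, as in a multigrid method. The descent then converges globally, with no trajectory condition and no barrier, and reaches KL divergence $\epsilon$ in $O(\log^2(1/\epsilon))$ iterations. This order is optimal among stable schedules, and holding either parameter fixed costs a power of $1/\epsilon$. With $M$ samples, $M$ particles and $O(\log^2M)$ iterations, the same algorithm yields a generator that attains the minimax rate in KL divergence, in total variation and, for $d\ne2$, in Wasserstein distance.

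## 1. Introduction

A generative model turns samples from a distribution $\pi$ into a procedure for drawing new ones. One way to build it is to transport a simple source distribution along the Wasserstein gradient of a discrepancy to $\pi$. The maximum mean discrepancy (MMD) gives updates that are easy to compute from samples but hard to analyze (Arbel et al., 2019). The $\chi^2$-divergence gives a well-behaved flow but has no plug-in estimator.

Chen et al. (2025) introduced DrMMD, which interpolates between the two through a parameter $\lambda$, and argued that $\lambda$ should change during the descent. Their adaptive scheme reaches KL divergence $\epsilon$ in $O(\epsilon^{-(r+1)/r}\log(1/\epsilon))$ iterations, provided that all iterates satisfy a source condition of order $r$ and uniform derivative bounds. Their particle guarantee needs a sample size exponential in a power of $1/\epsilon$. These are conditional upper bounds, so they leave a basic question open: *how much can be gained by adapting the de-regularization, and is the resulting algorithm a good estimator of $\pi$?*

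We answer this question for smooth positive densities on the torus. The update rule is that of Chen et al., and only the schedule of $\lambda$ and of the step size changes.

1. A data-independent multigrid schedule gives $\mathrm{KL}(\mu_n\|\pi)\le Ce^{-c\sqrt n}$. The source need not be close to the target, and nothing is assumed about the iterates.
2. The exponent $\sqrt n$ is optimal, even for stable schedules tuned to the target. If either $\lambda$ or the step size is constant, the worst-case error is at least $n^{-C}$.
3. With $M$ samples and $M$ particles, $O(\log^2M)$ updates compose into an invertible generator with KL error $O(M^{-2\alpha/(2\alpha+d)})$ for $\alpha$-Hölder targets. This is the minimax rate, with no logarithmic loss.

Section 2 gives the setting. Sections 3, 4 and 5 state the three results. Sections 6 and 7 discuss related work and limitations. The proofs are in Section 8, and four auxiliary lemmas are in the appendix.

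## 2. Background

### 2.1 Notations

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to mass one. We identify measures with their densities, so $1$ is the uniform distribution. We write $\|\cdot\|$ for the $L^2$ norm, $\langle\cdot,\cdot\rangle$ for the duality pairing and $\mathcal Fu(\xi)$ for Fourier coefficients. The spaces $C^\alpha$, $H^s$ and $\dot H^s$ are the usual Hölder and Sobolev spaces. Fix $\alpha>d/2+4$ and $B>1$, and set
$$m=\lceil\alpha\rceil+3,\qquad p=\lfloor d/2\rfloor+2,\qquad q=m+p+2 .$$

**Assumption 1.** The target $\pi$ and the source $\mu_0$ are probability densities with $\pi,\mu_0\ge1/B$, $\|\pi\|_{C^\alpha}\le B$ and $\|\mu_0\|_{C^m}\le B$.

We write $\delta=\|\pi-1\|_{C^\alpha}+\|\mu_0-1\|_{C^m}$. This number is at most $2B+2$ and need not be small.

### 2.2 Reproducing kernel Hilbert spaces

We use kernels $k(x,y)=\sum_{\xi\in\mathbb Z^d}\kappa(|\xi|)e^{i\xi\cdot(x-y)}$. The associated Hilbert space $\mathcal H$ has norm $\|h\|_{\mathcal H}^2=\sum_\xi|\mathcal Fh(\xi)|^2/\kappa(|\xi|)$.

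**Assumption 2.** The function $\kappa:[0,\infty)\to(0,1]$ is non-increasing. The function $\psi(t)=-\log\kappa(e^t)$ is convex and $C^2$, and there is an integer $r_0\ge1$ such that $\psi'(t)\ge2q$ for $t\ge\log r_0$.

This covers the periodized Gaussian kernel, $\kappa(r)\propto e^{-\sigma^2r^2/2}$, and the periodized Matérn kernels, $\kappa(r)\propto(1+\sigma^2r^2)^{-s}$ with $s>q$. The bandwidth $\sigma$ is arbitrary and fixed. Constants $c,C>0$ depend only on $(d,\alpha,B,\kappa)$.

### 2.3 DrMMD descent

Let $\mathcal Ke=\int k(\cdot,x)\,de(x)$, and let $\Sigma_\nu=\int k(\cdot,x)\otimes k(\cdot,x)\,d\nu(x)$. Chen et al. (2025) define
$$\mathrm{DrMMD}(\mu\|\pi)=(1+\lambda)\big\|(\Sigma_\pi+\lambda I)^{-1/2}\mathcal K(\mu-\pi)\big\|_{\mathcal H}^2 .$$
Put $R_{\nu,\lambda}=(\Sigma_\nu+\lambda I)^{-1}\mathcal K$. Equivalently, $h=R_{\nu,\lambda}e$ is the unique element of $\mathcal H$ with
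$$\int hg\,d\nu+\lambda\langle h,g\rangle_{\mathcal H}=\langle e,g\rangle\qquad\text{for all }g\in\mathcal H. \tag{1}$$
DrMMD descent with parameters $\lambda_n$ and step sizes $\gamma_n$ is
$$\mu_{n+1}=\big(\mathrm{id}-\tau_n\nabla R_{\pi,\lambda_n}(\mu_n-\pi)\big)_\#\mu_n,\qquad \tau_n=2\gamma_n(1+\lambda_n). \tag{2}$$
We call the sequence $(\lambda_n,\gamma_n)$, or equivalently $(\lambda_n,\tau_n)$, a *schedule*. MMD descent is the limiting case $\lambda=\infty$, where $\tau R_{\pi,\lambda}$ becomes $2\gamma\mathcal K$.

## 3. Multigrid DrMMD Descent

### 3.1 The schedule

Near the uniform distribution, a step of (2) multiplies the error at frequency $r$, to first order, by $1-\tau b_\lambda(r)$, where
$$b_\lambda(r)=\frac{r^2\kappa(r)}{\kappa(r)+\lambda}. \tag{3}$$
We call a schedule *stable* if $\tau_nb_{\lambda_n}(r)\le2$ for all $n$ and all integers $r\geq 1$. This is the usual step-size limit of gradient descent.

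If $\lambda=\kappa(2^j)$, then $b_\lambda$ grows like $r^2$ up to $r\approx2^j$ and decays afterwards. A stable step therefore makes substantial progress on only one band of frequencies. This suggests visiting all bands in turn.

**Definition 1 (Multigrid schedule).** Given $c_0,T>0$ and integers $K,J_0,n_0$, define *level* $j\ge0$ by
$$\lambda^{(j)}=\kappa(2^j),\qquad \tau^{(j)}=c_04^{-j}.$$
The schedule begins with a *warm-up* of $n_0$ steps with $\lambda=\lambda^{(J_0)}$ and $\tau=T/n_0$. It continues with *stages* $J=J_0,J_0+1,\dots$. Stage $J$ consists of $K$ *sweeps*, each of which takes one step at each level $j=0,1,\dots,J$ in order.

### 3.2 Global convergence

**Theorem 3.1 (Global convergence).** *Suppose Assumption 2 holds. There is a stable multigrid schedule, depending only on $(d,\alpha,B,\kappa)$, such that for all $\pi,\mu_0$ satisfying Assumption 1 and all $n\ge n_0$,*
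$$\mathrm{KL}(\mu_n\|\pi)\le\chi^2(\mu_n\|\pi)\le C\delta^2e^{-c\sqrt n}.$$

The proof is in Sections 8.1 and 8.2. During the warm-up, whose length does not depend on the desired accuracy, the iterates follow the $\chi^2$ flow. Afterwards, each sweep contracts the error in a weighted $\dot H^{-1}$ norm, up to its frequencies above $2^J$.

The main difficulty is that transport creates such frequencies, and there is no diffusion to remove them. We control them using translation invariance. Differentiation commutes with $R_{\pi,\lambda}$ up to a lower-order term, uniformly in $\lambda$, so a high-order norm of the error barely grows during a stage. This supplies the regularity of the iterates.

## 4. Lower Bounds on the Iteration Complexity

Call a schedule of length $n$ *rigid* if its $\lambda_i$ are all equal or its $\gamma_i$ are all equal. Rigid schedules include MMD descent, DrMMD descent with fixed $\lambda$, and every rule that adapts $\lambda$ at a constant step size, such as that of Chen et al. (2025, Theorem 5.1).

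**Theorem 4.1 (Lower bounds).** *Suppose Assumption 2 holds, $\mu_0=1$ and $n\ge2$.*

*(i) There is a target satisfying Assumption 1 for which every stable schedule gives $\mathrm{KL}(\mu_n\|\pi)\ge e^{-C\sqrt n}$.*

*(ii) There is a target satisfying Assumption 1 for which every stable rigid schedule gives $\mathrm{KL}(\mu_n\|\pi)\ge n^{-C}$.*

*(iii) Let $\Gamma<\infty$. Both statements hold for all schedules with $\gamma_i\le\Gamma$ in place of stable ones, with targets $\pi\neq1$, if the right-hand sides are multiplied by $\delta^2$. The constant $C$ does not depend on $\Gamma$.*

The proof is in Section 8.3. The target is chosen before the schedule, so the bounds also apply to feedback rules and line searches that respect the step-size limit.

**Remark 4.1 (Iteration complexity).** Among stable schedules, $\Theta(\log^2(1/\epsilon))$ iterations are necessary and sufficient to reach KL divergence $\epsilon$ on the whole class. Rigid ones need at least $\epsilon^{-c}$ iterations, even when tuned to $\epsilon$ and $\pi$. Part (iii) concerns the relative error $\mathrm{KL}/\delta^2$, which Theorem 3.1 also controls. For this error, long steps such as Chebyshev steps change neither conclusion.

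## 5. DrMMD Particle Descent

Let $\hat\pi$ and $\hat\mu_0$ be the empirical measures of $M$ independent samples from $\pi$ and $N$ independent samples from $\mu_0$. Starting from $X_0=\mathrm{id}$, particle descent is
$$\hat\mu_n=(X_n)_\#\hat\mu_0,\qquad h_n=R_{\hat\pi,\lambda_n}(\hat\mu_n-\hat\pi),\qquad X_{n+1}=(\mathrm{id}-\tau_n\nabla h_n)\circ X_n. \tag{4}$$
The function $h_n$ has a closed form in terms of Gram matrices (Chen et al., 2025, Proposition 6.1). A new sample is generated by applying $X_n$ to a fresh draw from $\mu_0$. Its law is $\mu_n=(X_n)_\#\mu_0$.

**Theorem 5.1 (Minimax rates).** *Suppose Assumptions 1 and 2 hold and $N\ge M\ge C$. Run (4) with the schedule of Theorem 3.1, and stop at the start of stage $J=\lfloor\log_2M/(2\alpha+d)\rfloor$, after $n\le C\log^2M$ iterations. On an event $\mathcal E$ of probability at least $1-2\exp(-cM^{4/(2\alpha+d)})$, the map $X_n$ is a $C$-Lipschitz diffeomorphism. Moreover,*
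$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\chi^2(\mu_n\|\pi)\big]\le CM^{-\frac{2\alpha}{2\alpha+d}},\qquad \mathbb E\,\mathrm{TV}(\mu_n,\pi)\le CM^{-\frac{\alpha}{2\alpha+d}},$$
$$\mathbb E\,W_2(\mu_n,\pi)\le C\begin{cases}M^{-1/2},&d=1,\\ M^{-1/2}\log M,&d=2,\\ M^{-\frac{\alpha+1}{2\alpha+d}},&d\ge3.\end{cases}$$

The proof is in Sections 8.1 and 8.2. Apart from the logarithm for $d=2$, these are the minimax rates for Hölder densities bounded away from zero (Yang and Barron, 1999; Niles-Weed and Berthet, 2022). The particles themselves satisfy $W_2(\hat\mu_n,\mu_n)\le CW_2(\hat\mu_0,\mu_0)$ on $\mathcal E$.

**Remark 5.1 (Cost).** Only $O(\log M)$ values of $\lambda$ occur. For $N=M$, training takes $O(M^3\log M)$ arithmetic operations and kernel evaluations, and each new sample takes $O(M\log^2M)$.

**Remark 5.2 (Adaptive bandwidth).** For the Gaussian kernel, $\lambda^{(j)}$ is extremely small. After the warm-up one may instead use, at level $j$, the value $\lambda=1$ and the kernel with symbol $\kappa(2^{-j}r)$, which has bandwidth $2^{-j}\sigma$. The analysis of the stages uses the kernel only through parts (a) and (c) of Lemma A.1, whose proofs apply to this choice. The error bounds of Theorems 3.1 and 5.1 therefore also hold for bandwidth sweeps.

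## 6. Related Work

### 6.1 Gradient flows

Several convergence results for kernel flows assume an inequality or a source condition along the trajectory. This is the case for MMD flow (Arbel et al., 2019), DrMMD flow (Chen et al., 2025), Sobolev-regularized MMD flow (Tian et al., 2026) and MMD descent with a decreasing bandwidth (Kang et al., 2026).

Unconditional results are known in continuous time. Chizat et al. (2026) prove local polynomial convergence for Sobolev kernels on the torus. They also prove global exponential convergence for the singular Coulomb kernel, which lies outside Assumption 2. Lin and Rigollet (2026) prove global convergence to the uniform distribution, with energy $o(1/t)$, for a large class of kernels.

Closest in spirit is the work of Stéphanovitch and Aamari (2026) on drifting flows. They identify obstructions at a fixed scale, and obtain exponential convergence under a smallness condition by combining scales. Our results concern a different algorithm. They are global, count discrete iterations with matching bounds, and include finitely many samples and particles.

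### 6.2 Comparison with other generative models

Near-minimax rates are known for diffusion models whose score is an empirical risk minimizer (Oko et al., 2023). Theorem 5.1 concerns the output of an explicit iteration, so it needs no optimization oracle. De-regularization is already known to make kernel tests minimax optimal (Hagrass et al., 2024).

### 6.3 Multigrid and approximation theory

The schedule is modelled on full multigrid (Brandt, 1977), and the proof of Lemma 8.2(ii) adapts the theory of successive subspace correction (Xu, 1992). Pairing a contracting low norm with a controlled high norm, along increasingly accurate smoothings of the data, comes from the Nash–Moser method (Moser, 1966). The gap between $e^{-c\sqrt n}$ and $n^{-C}$ parallels the gap between rational and polynomial approximation found by Newman (1964), whose logarithmic averaging we use in Section 8.3.

## 7. Discussion

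For smooth positive densities on the torus, adapting $\lambda$ together with the step size changes the iteration complexity of DrMMD descent from polynomial to polylogarithmic. The resulting generator is statistically optimal.

The results have limits. They do not cover targets on $\mathbb R^d$ or on submanifolds, so they do not contain the conditional theorems of Chen et al. The schedule depends on $\alpha$ and $B$. The constants, including the length of the warm-up, may be very large in high dimension, and we report no experiments.

It remains open (i) whether the restriction $\alpha>d/2+4$ can be removed, and (ii) whether a monotone sequence $\lambda_n$ can match the multigrid schedule.

## 8. Proofs

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(d,\alpha,B,\kappa)$. The parameters $c_0$ and $K$ are such constants, and $J_0$ is chosen large after them. Constants $c_*,C_*$ may also depend on $J_0$. Fix a non-integer $\alpha'\in(d/2+4,\alpha]$ and a number $\beta\in(d/2+2,\alpha'-2)$. Note that $\beta>p$.

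**Scaled norms.** Define
$$\|u\|_{s,j}^2=\sum_\xi(1+4^{-j}|\xi|^2)^s|\mathcal Fu(\xi)|^2,\qquad \|u\|_{C^l_j}=\sum_{i\le l}2^{-ij}\|\nabla^iu\|_\infty .$$
The Sobolev embedding and product inequalities rescale to
$$\begin{gathered}\|u\|_{C_j^l}\lesssim2^{jd/2}\|u\|_{s,j}\quad(s>l+d/2),\\ \|uw\|_{l,j}\lesssim\|u\|_{C^l_j}\|w\|_{l,j},\qquad \|uw\|_{p,j}\lesssim2^{jd/2}\|u\|_{p,j}\|w\|_{p,j}.\end{gathered} \tag{5}$$

**Cutoffs.** Let $P_j$ be the orthogonal projection onto frequencies $|\xi|\le2^j$. Let $S_j$ be the Fourier multiplier $\phi(2^{-j}\xi)$, where $\phi$ is smooth and even, equals $1$ on $|\xi|\le1/2$ and vanishes on $|\xi|\ge1$. For $J\ge J_0$, write $\Lambda=2^J$ and $\pi_J=S_J\pi$. The Jackson and Bernstein inequalities give
$$\tfrac1{2B}\le\pi_J\le2B,\qquad \|\nabla\pi_J\|_{C^m_J}\lesssim1,\qquad \|\pi-\pi_J\|_\infty\lesssim\delta\Lambda^{-\alpha}. \tag{6}$$
The function $\pi-\pi_J$ has no frequencies below $\Lambda/2$.

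**Error norms.** For a density $\rho\asymp1$, let $L_\rho=-\operatorname{div}(\rho\nabla\,\cdot\,)$. For $e$ of mean zero, put $|e|_\rho^2=\langle e,L_\rho^{-1}e\rangle\asymp\|e\|_{\dot H^{-1}}^2$. At stage $J$ we use
$$U_l(e)=\Lambda^{-l}\Big(\sum_{|a|=l}|\partial^ae|_{\pi_J}^2\Big)^{1/2}\asymp\Lambda^{-l}\|e\|_{\dot H^{l-1}},\qquad U=\sum_{l=0}^mU_l .$$
By Parseval's identity,
$$U\asymp U_0+U_m\asymp U_0+\Lambda^{-1}\|\cdot\|_{m-1,J},\qquad U_l(\operatorname{div}F)\lesssim\Lambda^{-l}\|\nabla^lF\|. \tag{7}$$

### 8.1 Proof of Theorems 3.1 and 5.1

Both theorems follow from a deterministic statement about (4), in which $\hat\pi$ and $\hat\mu_0$ are arbitrary probability measures. Put
$$s_j=\|\hat\pi-\pi\|_{-p,j}+\|\hat\mu_0-\mu_0\|_{-p,j},\qquad A_J=\sum_{j\le J}2^{-j}s_j .$$
The sequence $s_j$ is non-decreasing.

**Proposition 8.1.** *There are a stable multigrid schedule and constants $c_*,C_*$ with the following property. If $J\ge J_0$ and $s_J\le c_*2^{-\beta J}$, then $X_n$ is a $C_*$-Lipschitz diffeomorphism until the end of stage $J$. At the start of stage $J$,*
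$$\|\mu_n-\pi\|_{\dot H^{-1}}\le C_*\big(\delta2^{-(\alpha+1)J}+A_J\big),\qquad \|\mu_n-\pi\|\le C_*\Big(\delta2^{-\alpha J}+\sum_{j\le J}s_j+JA_J\Big).$$
*If $s_J=0$, the second bound holds throughout stage $J$.*

Once the schedule is fixed, $c_*$ and $C_*$ depend only on $(d,\alpha,B,\kappa)$.

For Theorem 3.1, take $\hat\pi=\pi$ and $\hat\mu_0=\mu_0$. If iterate $n$ belongs to stage $J$, then $n\le n_0+K(J+1)^2$ and
$$\chi^2(\mu_n\|\pi)\le B\|\mu_n-\pi\|^2\le C\delta^22^{-2\alpha J}.$$
This proves the theorem.

For Theorem 5.1, a Dirac mass has $\|\cdot\|_{-p,j}$ norm at most $C2^{jd/2}$. Hence $\mathbb Es_j^2\lesssim2^{jd}/M$, and $\mathbb Es_J\lesssim2^{-\alpha J}$ at the stopping stage. Let $\mathcal E=\{s_J\le c_*2^{-\beta J}\}$. McDiarmid's inequality, applied to each of the two norms in $s_J$, gives for large $M$
$$\mathbb P(\mathcal E^c)\le2\exp\big(-cM2^{-(d+2\beta)J}\big)\le2\exp\big(-cM^{4/(2\alpha+d)}\big),$$
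because $\alpha-\beta>2$. Minkowski's inequality gives
$$(\mathbb EA_J^2)^{1/2}\lesssim M^{-1/2}\sum_{j\le J}2^{j(d/2-1)},\qquad \mathbb E\Big(\sum_{j\le J}s_j+JA_J\Big)^2\lesssim\frac{2^{Jd}}M .$$
The stated rates on $\mathcal E$ now follow from Proposition 8.1 and the inequality $W_2(\mu,\pi)\le2|\mu-\pi|_\pi$ (Peyre, 2018). The complement of $\mathcal E$ is negligible for TV and $W_2$, which are bounded. ∎

### 8.2 Proof of Proposition 8.1

The hypothesis on $s_J$ implies the same hypothesis at every earlier stage. We will also use the following consequence of (1). If $h=R_{\hat\pi,\lambda}(\hat\mu-\hat\pi)$ and $\rho$ is a density, then
$$h=R_{\rho,\lambda}\big((\mu-\rho)+(\hat\mu-\mu)-(1+h)(\hat\pi-\rho)\big). \tag{8}$$

#### 8.2.1 The warm-up

**Lemma 8.1.** *For $J_0$ large, there are $T$, $n_0$ and $c_*$ such that the following holds whenever $s_0\le c_*$. The maps $X_n$ for $n\le n_0$, and their inverses, are bounded by $C_*$ in $C^{m+1}$, and*
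$$U(\mu_{n_0}-\pi_{J_0})\lesssim\tilde\delta\,J_0^{3/2}\,2^{(2-\alpha')J_0},\qquad\text{where }\tilde\delta=\delta+C_*s_0\lesssim1 .$$

*Proof.* Write $J=J_0$ and $R=R_{\pi,\lambda^{(J)}}$. Let $\nu_t=f_t\pi$ be the $\chi^2$ flow of Lemma A.2. Choose $T\asymp J$ so that its decay factor $e^{-cT}$ equals $\Lambda^{-\alpha'}$.

We first study the continuous-time version of (4), namely $\dot X_t=-\nabla h_t\circ X_t$. By (1), $\|h_t\|_{H^q}\le C_*$, and $h_t\in H^q\subset C^{m+3}$ depends in a Lipschitz way on $X_t\in C^0$. The equation is therefore a locally Lipschitz ODE in $C^{m+1}$. Its solution and the inverse maps are bounded by $C_*$ on $[0,T]$. Identity (8) then gives $\|h_t-R(\mu_t-\pi)\|_{q,J}\le C_*s_0$.

Set $\rho_t=S_J\nu_t$, $e=\mu_t-\rho_t$ and $g=Re$. Decompose
$$h_t=g+S_J(f_t-1)+z,$$
where
$$z=\big[h_t-R(\mu_t-\pi)\big]+R(\rho_t-\nu_t)+\big[R(\pi(f_t-1))-S_J(f_t-1)\big].$$
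Lemmas A.1 and A.2 give $\|z\|_{q,J}\lesssim\tilde\delta\Lambda^{-\alpha'}$, after enlarging $C_*$ in the definition of $\tilde\delta$. The error solves
$$\partial_te=\operatorname{div}\big(e\nabla h_t+\rho_t\nabla g+F\big),\qquad F=\rho_t\nabla z+\big[\rho_t\nabla S_Jf_t-S_J(\nu_t\nabla f_t)\big]. \tag{9}$$
Both terms in the last bracket are uniformly within $C\delta\Lambda^{1-\alpha'}$ of $\nu_t\nabla f_t$, and their frequencies are at most $2\Lambda$. Hence $\|F\|_{m,J}\lesssim\tilde\delta\Lambda^{1-\alpha'}$.

Let $T'\le T$ be maximal with $\Lambda^{2+d/2}\int_0^{T'}\|g\|_{q,J}\,dt\le1$. By (5) and Bernstein's inequality,
$$a(t):=\|\nabla h_t\|_\infty+\|\nabla^2h_t\|_{C^m_J}+\|\partial_t\rho_t\|_\infty\lesssim e^{-ct}+\Lambda^{2+d/2}\big(\|g\|_{q,J}+\|z\|_{q,J}\big).$$
Thus $\int_0^{T'}a\,dt\lesssim1$.

*The low norm.* Let $\varphi=L_{\rho_t}^{-1}e$. Then $\frac d{dt}|e|_{\rho_t}^2=2\langle\partial_te,\varphi\rangle-\int|\nabla\varphi|^2\partial_t\rho_t$. Integration by parts gives $\langle\operatorname{div}(\rho_t\nabla g),\varphi\rangle=-\langle e,g\rangle$ and
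$$\langle\operatorname{div}(e\nabla h_t),\varphi\rangle=-\int\nabla^2h_t(\nabla\varphi,\nabla\varphi)\,\rho_t+\frac12\int|\nabla\varphi|^2\operatorname{div}(\rho_t\nabla h_t).$$
Therefore
$$\tfrac d{dt}|e|_{\rho_t}^2+2\langle e,g\rangle\le Ca(t)|e|_{\rho_t}^2+C\|F\|\,|e|_{\rho_t}.$$
Initially $\|e\|_{m-1,J}\lesssim\delta\Lambda^{-m}$. Also $\langle e,g\rangle\gtrsim\|g\|_{q,J}^2$ by Lemma A.1(a). Grönwall's lemma yields
$$\sup_{t\le T'}|e|_{\rho_t}\lesssim T\tilde\delta\Lambda^{1-\alpha'},\qquad \int_0^{T'}\|g\|_{q,J}\,dt\lesssim T^{3/2}\tilde\delta\Lambda^{1-\alpha'}.$$
Since $\alpha'>3+d/2$, this forces $T'=T$ for large $J$.

*The high norm.* Differentiate (9) up to $m-1$ times, and integrate the top-order transport term by parts. This gives
$$\tfrac d{dt}\|e\|_{m-1,J}\lesssim a(t)\|e\|_{m-1,J}+\Lambda^2\|g\|_{q,J}+\Lambda\|F\|_{m,J}.$$
Hence $\|e\|_{m-1,J}\lesssim T^{3/2}\tilde\delta\Lambda^{3-\alpha'}$. We also have $U(\rho_T-\pi_J)\lesssim\|\nu_T-\pi\|\lesssim\delta\Lambda^{-\alpha'}$. By (7), the claimed bound holds for the continuous flow at time $T$.

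*Discretization.* The estimates above give $\|h_t\|_{q,J}\lesssim\tilde\delta$, so $\|\dot X_t\|_{C^{m+1}}\le C_*\tilde\delta$. The warm-up is Euler's method for this ODE, and its error in $C^{m+1}$ is at most $C_*\tilde\delta/n_0$ for large $n_0$. Near the trajectory, the map $X\mapsto X_\#\mu_0=(\mu_0/\det\nabla X)\circ X^{-1}$ is $C_*$-Lipschitz from $C^{m+1}$ to $C^{m-1}$. Taking $n_0$ large proves the lemma and makes the warm-up stable. ∎

#### 8.2.2 The linearized sweep

Fix a stage $J$. Write $\rho=\pi_J$, $|\cdot|=|\cdot|_\rho$ and $R_j=R_{\rho,\lambda^{(j)}}$. For $j\le J$, define $E_j=I-\tau^{(j)}L_\rho R_j$ on distributions of mean zero.

**Lemma 8.2.** *If $c_0$ is small enough, all levels are stable, and there is $\theta<1$, independent of $J$, such that:*

*(i) $|E_je|\le|e|$;*

*(ii) $|E_J\cdots E_0e|\le\theta|e|+C|(I-P_J)e|$;*

*(iii) $\Lambda^{-|a|}\,|\partial^aE_je-E_j\partial^ae|\lesssim U(e)/\Lambda$ for every multi-index with $|a|\le m$.*

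*Proof.* (i) In the inner product of $|\cdot|$, the operator $I-E_j$ is self-adjoint, with quadratic form $\tau^{(j)}\langle e,R_je\rangle$. By Lemma A.1(a), this form lies between $0$ and $Cc_04^{-j}\|e\|_{-1,j}^2\le Cc_0|e|^2$. Choose $c_0$ so that $0\le I-E_j\le I$. The same estimate with $\rho=1$ gives stability. We obtain
$$|E_je|^2\le|e|^2-\tau^{(j)}\langle e,R_je\rangle .$$

(ii) Put $e_0=e$, $e_{j+1}=E_je_j$ and $D_j^2=\tau^{(j)}\langle e_j,R_je_j\rangle$. Then $|e_{J+1}|^2\le|e|^2-\sum_jD_j^2$. Lemma A.1(a) and (6) give
$$\|P_je_j\|\lesssim2^jD_j,\qquad \|e_{j+1}-e_j\|\lesssim\|R_je_j\|_{2,j}\lesssim2^jD_j .$$
Hence $2^{-j}\|P_je\|\lesssim\sum_{i\le j}2^{i-j}D_i$. By Young's convolution inequality,
$$\sum_{j\le J}D_j^2\gtrsim\sum_{j\le J}4^{-j}\|P_je\|^2\gtrsim\|P_Je\|_{\dot H^{-1}}^2\ge c|e|^2-C|(I-P_J)e|^2 .$$

(iii) Let $h=R_je$. Iterating Lemma A.1(c) gives
$$\partial^ah=R_j\partial^ae-\sum_{b<a}\tbinom abR_j\big(\partial^{a-b}\rho\;\partial^bh\big).$$
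We have $\|R_j\partial^ae\|_{q,j}\lesssim2^j\Lambda^{|a|}U(e)$ and $\|\partial^{a-b}\rho\|_\infty\lesssim\Lambda^{|a-b|-1}$. Induction on $|a|$ yields
$$\|\partial^ah\|_{q,j}\lesssim2^j\Lambda^{|a|}U(e),\qquad \|\partial^ah-R_j\partial^ae\|_{q,j}\lesssim2^j\Lambda^{|a|-1}U(e).$$
The commutator in (iii) is $\tau^{(j)}$ times the divergence of
$$\rho\nabla(\partial^ah-R_j\partial^ae)+\sum_{b<a}\tbinom ab\partial^{a-b}\rho\;\nabla\partial^bh .$$
This field has $L^2$ norm at most $C4^j\Lambda^{|a|-1}U(e)$, which proves (iii). ∎

#### 8.2.3 One step of the algorithm

Consider a step at level $j$ of stage $J$. Let $X$ be the current map, $e=X_\#\mu_0-\rho$ the current error and $e^+$ the next error. For a constant $C_X\ge1$ chosen below, put
$$\eta_j=\delta\Lambda^{-\alpha}(2^j/\Lambda)^2+C_Xs_j .$$
Assume for now that
$$\|u\circ X\|_{p,j}\le C_X\|u\|_{p,j}\ \text{ for all }u,\qquad |e|+\eta_j\le J\Lambda^{-\beta}. \tag{10}$$

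We have $\hat\mu-\mu=X_\#(\hat\mu_0-\mu_0)$. Duality, (6) and $p\ge2$ therefore give
$$\|\hat\mu-\mu\|_{-p,j}+\|\hat\pi-\rho\|_{-p,j}\lesssim\eta_j .$$
This bound is pathwise, so the dependence of $X$ on the samples causes no difficulty. By (5) and (10),
$$\|h(\hat\pi-\rho)\|_{-p,j}\lesssim\Lambda^{d/2}\eta_j\|h\|_{p,j}\le\Lambda^{-2}\|h\|_{q,j}.$$
Insert these bounds in (8), and use $\|R_je\|_{q,j}\lesssim2^j|e|$. This gives $\|h-R_je\|_{q,j}\lesssim\eta_j+2^j|e|/\Lambda$. The displacement $v=-\tau^{(j)}\nabla h$ thus satisfies
$$v=-\tau^{(j)}\nabla R_je+w,\qquad \|w\|_{q-1,j}\lesssim2^{-j}\eta_j+|e|/\Lambda,\qquad \|v\|_{q-1,j}\lesssim|e|+2^{-j}\eta_j. \tag{11}$$

By (5) and (10), $\|v\|_{C_J^{m+1}}\le CJ\Lambda^{d/2-\beta}\le\Lambda^{-2}$, so Lemma A.3 applies. Its linear term is
$$e-\operatorname{div}(\rho v)=E_je-\operatorname{div}(\rho w).$$
By (6) and (7), $U_0(\operatorname{div}(\rho w))\lesssim\|w\|$, and $U_l(\operatorname{div}(\rho w))\lesssim(2^j/\Lambda)\|w\|_{m,j}$ for $1\le l\le m$. Combining these facts with Lemma 8.2(i) and (iii), we obtain
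$$\begin{aligned}U_0(e^+-E_je)&\lesssim2^{-j}\eta_j+U(e)/\Lambda,\\ U_1(e^+-E_je)&\lesssim(\eta_j+U(e))/\Lambda,\\ U_m(e^+)-U_m(e)&\le C(\eta_j+U(e))/\Lambda .\end{aligned} \tag{12}$$

#### 8.2.4 Induction over the stages

Put $\omega=2^{-\alpha-2}$, and choose $K$ with $2\theta^K\le\omega$. Let $x_l(J)$ be the value of $U_l(e)$ at the start of stage $J$. Define
$$H_J=\sum_{j\le J}2^{-j}\eta_j\lesssim\delta\Lambda^{-\alpha-1}+C_XA_J,\qquad Z_J=\frac1\Lambda\Big(\sum_{j\le J}\eta_j+J\big(x_0(J)+x_m(J)+H_J\big)\Big).$$

By (12), a step multiplies $U_0+U_m$ by at most $1+C/\Lambda$ and adds at most $C2^{-j}\eta_j$. The stage has $K(J+1)\le\Lambda$ steps. So, as long as (10) has held at the preceding steps,
$$U(e)\lesssim x_0(J)+x_m(J)+H_J,\qquad U_m(e)\le x_m(J)+CZ_J. \tag{13}$$

By (12) and Lemma 8.2(iii), both $e$ and $\Lambda^{-1}\nabla e$ evolve under the contractions $E_j$ up to additive errors. Over a sweep, these errors total at most $C(Z_J+H_J)$ and $CZ_J$, respectively. The parts of $e$ and $\Lambda^{-1}\nabla e$ above frequency $\Lambda$ have $|\cdot|$ norm at most $CU_m(e)$. Applying Lemma 8.2(ii) $K$ times gives, at the end of the stage,
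$$U_l(e)\le\theta^Kx_l(J)+Cx_m(J)+C\big(Z_J+\mathbf 1_{l=0}H_J\big),\qquad l=0,1 .$$

Passing to stage $J+1$ doubles $\Lambda$ and changes the weight $\pi_J$ slightly. This multiplies $U_l$ by at most $2^{1-l}$, and $2^{1-m}\le\omega$. It also adds $\pi_J-\pi_{J+1}$ to $e$, which contributes at most $C\delta\Lambda^{-\alpha-1}\le CZ_J$. Therefore, for a constant $C_1\geq 1$ and $l=0,1$,
$$\begin{aligned}x_m(J+1)&\le\omega x_m(J)+CZ_J,\\ x_l(J+1)&\le\omega x_l(J)+C_1x_m(J)+C\big(Z_J+\mathbf 1_{l=0}H_J\big).\end{aligned}$$
Set $y_l=x_m+\omega x_l/(4C_1)$. Since $Z_J\lesssim H_J+Jy_0(J)/\Lambda$, for large $J_0$ we get
$$y_0(J+1)\le\tfrac34\,2^{-\alpha-1}y_0(J)+CH_J,\qquad y_1(J+1)\le\tfrac34\,2^{-\alpha-1}y_1(J)+CZ_J. \tag{14}$$

*Verification of (10).* We argue by induction over the steps. By (11), every earlier step of a stage $J$ has $\|v\|_{H^p}\lesssim J2^{(p-\beta)J}$. Since $\beta>p$, these bounds are summable over all steps of all stages. Lemmas 8.1 and A.4 then bound composition with $X$, on both $L^2$ and $H^p$, by a constant that does not depend on $C_X$. The Lipschitz constant of $X$ is bounded in the same way. Since $\|u\|_{p,j}\asymp\|u\|+2^{-jp}\|u\|_{H^p}$, we can fix $C_X$, depending on $J_0$, so that the first part of (10) holds.

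For $J_0$ large and then $c_*$ small, we have $\eta_j\le\Lambda^{-\beta}$, and the term $CH_J$ in (14) is at most $\frac142^{-\beta(J+1)}$. Lemma 8.1 gives $y_0(J_0)\le2^{-\beta J_0}$, and (14) propagates the bound $y_0(J)\le2^{-\beta J}$. By (13), $|e|+\eta_j\le C\Lambda^{-\beta}\le J\Lambda^{-\beta}$. This closes the induction.

*Conclusion.* Lemma 8.1 also gives $y_0(J_0)+y_1(J_0)\le C_*(\delta+s_0)$. Since $A_J$ is non-decreasing, the first recursion in (14) yields
$$y_0(J)\le C_*\big(\delta2^{-(\alpha+1)J}+A_J\big).$$
Hence $2^JZ_J\le C_*(\delta2^{-\alpha J}+\sum_{j\le J}s_j+JA_J)$. The second recursion gives the same bound for $2^Jy_1(J)$.

The two estimates of the proposition follow from $\|e\|_{\dot H^{-1}}\asymp U_0(e)$, $\|e\|\asymp\Lambda U_1(e)$ and (6). When $s_J=0$, the estimate within the stage follows from (13). ∎

### 8.3 Proof of Theorem 4.1

Put $F_i(r)=1-\tau_ib_{\lambda_i}(r)$ and $\Pi(r)=\prod_{i<n}F_i(r)$. We use the targets
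$$\pi=1+a\sum_{r=1}^{\bar r}\cos(rx_1).$$
All estimates below are uniform in $\lambda_i$ and also apply to the limiting case $\lambda_i=\infty$.

#### 8.3.1 Reduction to the linearized iteration

We claim that, for $0<a\le1/Q$ and $1\le r\le\bar r$,
$$\Big|\int\cos(rx_1)\,d(\mu_n-\pi)+\frac a2\,\Pi(r)\Big|\le Qa^2. \tag{15}$$
Here $Q=Cn\bar r^{11}$ works for all stable schedules, and some $Q=Q(n,\bar r,\Gamma)$ works for all schedules with $\gamma_i\le\Gamma$.

All iterates depend on $x_1$ only, and primes denote derivatives in $x_1$. Consider one step. Write $e=\mu-\pi$, $h=R_{\pi,\lambda}e$, $v=-\tau h'$ and $\Phi=\mathrm{id}+v$. Let $R=R_{1,\lambda}$, which is the multiplier $\kappa/(\kappa+\lambda)\le1$, and let $E$ be the multiplier $1-\tau b_\lambda$. Then
$$h=R\big(e-(\pi-1)h\big),\qquad e^+=\Phi_\#\big(e+\pi-(1+v')\,\pi\circ\Phi\big). \tag{16}$$

*Stable schedules.* Put $\varepsilon=\|\pi-1\|_{C^4}\lesssim a\bar r^5$, and suppose $\|e\|_{H^2}\le2\varepsilon$. Stability implies that $\|E\|\le1$ and that $u\mapsto\tau(Ru)'$ is uniformly bounded from $H^2$ to $H^3$. By (16), $\|h\|_{H^2}+\|v\|_{H^3}\lesssim\varepsilon$ and
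$$e^+=\Phi_\#(Ee+z),\qquad \|z\|_{H^2}\lesssim\varepsilon^2 .$$
The chain rule gives $\|\Phi_\#u\|_{H^2}\le(1+C\varepsilon)\|u\|_{H^2}$. Also $|\langle\Phi_\#u-u,\cos(rx_1)\rangle|\le r\|v\|_\infty\|u\|$.

Each step therefore adds at most $C\varepsilon^2$ to $\|e\|_{H^2}$, and at most $C\bar r\varepsilon^2$ to the left side of (15). Initially $\|e\|_{H^2}\le\varepsilon$, and $Cn\varepsilon\le1$ by the choice of $Q$. So the assumption on $e$ persists for $n$ steps, and (15) follows.

*Bounded step sizes.* Now $\|\tau R\|\le2\Gamma$ on every $H^s$. For $a$ small in terms of $(n,\bar r,\Gamma)$, a Neumann series in (16) gives $\tau R_{\pi,\lambda}=\tau R+O(a)$ on $H^s$ for $0\le s\le3n+3$, uniformly in $\lambda$. Thus, for $6\le s\le 3n+3$, the bound $e=O(a)$ in $H^s$ implies $e^+=Ee+O(a^2)$ in $H^{s-3}$. Iterating $n$ times proves (15).

*Consequence.* Suppose that $\max_{1\le r\le\bar r}|\Pi(r)|\ge\varpi$ for every schedule under consideration, where $0<\varpi\le1$. Take $a=\min\{\varpi/(4Q),\,c\bar r^{-\alpha-1}\}$. Then Assumption 1 holds and $\delta\lesssim a\bar r^{\alpha+1}$. Pinsker's inequality and (15) give
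$$\mathrm{KL}(\mu_n\|\pi)\ge a^2\varpi^2/32\gtrsim\varpi^2\,\bar r^{-2\alpha-2}\,\delta^2 .$$
It remains to achieve $\bar r,1/\varpi\le e^{C\sqrt n}$ for arbitrary schedules, and $\bar r,1/\varpi\le n^C$ for rigid ones.

#### 8.3.2 Arbitrary schedules

Let $r_1=\max(r_0,5n)$, and give each integer $r\ge r_1$ the weight $1/r$. With $t=\log r$, write $F_i=1-1/g_i$, where
$$g_i(t)=\frac{e^{-2t}}{\tau_i}+G_i(t),\qquad G_i(t)=\frac{\lambda_i}{\tau_i}\,e^{\psi(t)-2t}.$$
For $t\ge\log r_0$, Assumption 2 gives $G_i'\ge4G_i$ and $g_i''\ge4g_i$.

Let $0<\eta<1$. The set $\{|F_i|\le\eta\}=\{\frac1{1+\eta}\le g_i\le\frac1{1-\eta}\}$ is a union of at most two $t$-intervals on which $g_i$ is monotone. On each, $g_i(t)\ge g_i(t_*)\cosh(2(t-t_*))$, where $t_*$ is the endpoint with the smaller value. Each interval therefore has length at most $\operatorname{artanh}\sqrt\eta$. The integers in this set have total weight at most $2\operatorname{artanh}\sqrt\eta+2/r_1$.

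Discard the integers at which some $|F_i|\le r_1^{-2}$. Their total weight is at most $5n/r_1\le1$. Write $\log^-x=\max(-\log x,0)$. Summing over the remaining integers,
$$\sum_r\frac{\log^-|F_i(r)|}r\le\int_{r_1^{-2}}^1\Big(2\operatorname{artanh}\sqrt\eta+\frac2{r_1}\Big)\frac{d\eta}\eta\le7. \tag{17}$$
In a window $t\le\log r\le t+L$ with $t\ge\log r_1$, the remaining integers have weight at least $L-2$. Take $t=\log r_1$ and $L=2+\sqrt n$. Averaging gives an integer $r\le r_1e^{2+\sqrt n}$ with $|\Pi(r)|\ge e^{-7\sqrt n}$.

#### 8.3.3 Constant step size

If $\gamma\le1/(4n)$, then $F_i(1)\ge1-2\gamma$, so $\Pi(1)\ge1/2$. Otherwise $e^{-2t}/\tau_i\le1/8$ for all $t\ge\log r_1$. In that case, put $L=58$ and
$$W(t)=\sum_{i<n}\min\{1,1/G_i(t)\}\le n .$$

Consider the window $[t,t+L]$. Let $n_+$ be the number of indices with $G_i(t+L)\le1/8$. For these indices, $|F_i|\ge3$ on the window. If $G_i(t)\ge2$, then $\log^-|F_i|\le2/G_i$ on the window, so its contribution to (17) is at most $2/G_i(t)$. For all other indices we use (17) itself. Averaging gives an integer $r$ in the window with
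$$\log|\Pi(r)|\ge n_+-\frac{14W(t)}{L-2}=n_+-\frac{W(t)}4 .$$

Suppose $|\Pi(r)|<1/e$ for all integers in the window. Then $n_+\le W(t)/4-1$. In particular $W(t)\ge4$, and
$$W(t+2L)\le n_++8e^{-4L}W(t)\le W(t)/2 .$$
Starting at $t=\log r_1$ and advancing by $2L$, this can happen at most $\log_2n$ times in a row. Hence $|\Pi(r)|\ge1/e$ for some $r\le n^C$.

#### 8.3.4 Constant de-regularization

Let $\bar n=n+1$. We first find integers $z_1,\dots,z_{\bar n}\le r_0\bar n^5$ such that $b_l=b_\lambda(z_l)$ satisfies $b_{l+1}/b_l\ge(1+1/l)^2$. Recall that $r^6\kappa(r)$ is non-increasing for $r\ge r_0$.

- If $\lambda\le\kappa(r_0\bar n^3)$, take $z_l=r_0l^2$. Then $\lambda/\kappa(z_l)\le\bar n^{-6}$, so $b_{l+1}/b_l\ge(1+1/l)^4/(1+\bar n^{-6})$.
- Otherwise, take $z_l=\lceil r_0\bar n^5/l\rceil$. Then $\kappa(z_l)/\lambda\le\bar n^{-6}$, so $b_{l+1}/b_l\ge(1+1/l)^4/(1+\bar n^{-4})^5$.

Both bounds suffice. By Euler's product for the sine, for each $l\le\bar n$,
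$$\prod_{i\le\bar n,\ i\ne l}\Big|1-\frac{b_l}{b_i}\Big|\ge\prod_{i\ge1,\ i\ne l}\Big|1-\frac{l^2}{i^2}\Big|=\frac12 .$$
The polynomial $b\mapsto\prod_{i<n}(1-\tau_ib)$ has degree $n$ and equals $1$ at $0$. Lagrange interpolation at $b_1,\dots,b_{\bar n}$ therefore gives $1\le2\sum_l|\Pi(z_l)|$. Hence $|\Pi(z_l)|\ge1/(2\bar n)$ for some $l$. ∎

## Appendix A. Auxiliary Results

**Lemma A.1.** *Let $\rho\in C^1$ satisfy $1/(2B)\le\rho\le2B$, and let $R_j=R_{\rho,\lambda^{(j)}}$. Uniformly in $j$:*

*(a) $\|R_je\|_{q,j}^2+\|P_je\|^2\lesssim\langle e,R_je\rangle\lesssim\|e\|_{-q,j}^2$;*

*(b) $\|R_j(\rho u)-S_ju\|_{q,j}\lesssim2^{-j\alpha'}\|u\|_{C^{\alpha'}}$;*

*(c) $\partial_iR_je=R_j\big(\partial_ie-(\partial_i\rho)R_je\big)$ for $e\in L^2$.*

*Proof.* By Assumption 2, $(1+r)^{2q}\kappa(r)$ is non-increasing up to a constant factor. Hence
$$\frac{\lambda^{(j)}}{\kappa(r)}\gtrsim\Big(\frac r{2^j}\Big)^{2q}\quad(r\ge2^j),\qquad \frac{\lambda^{(j)}}{\kappa(r)}\lesssim\Big(\frac{1+r}{2^j}\Big)^{2q}\quad(r\le2^j).$$

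(a) Let $h=R_je$. Taking $g=h$ in (1) gives $\|h\|_{q,j}^2\lesssim\langle e,h\rangle\le\|e\|_{-q,j}\|h\|_{q,j}$. Taking $g=P_je$ and using Cauchy–Schwarz for the form in (1) gives $\|P_je\|^2\lesssim\langle e,h\rangle^{1/2}\|P_je\|$.

(b) By (1), $R_j(\rho u)-S_ju=R_j\big(\rho(u-S_ju)-\lambda^{(j)}\mathcal K^{-1}S_ju\big)$. The argument of $R_j$ has $L^2$ norm at most
$$C\|u-S_ju\|+C2^{-2qj}\|S_ju\|_{H^{2q}}\lesssim2^{-j\alpha'}\|u\|_{C^{\alpha'}},$$
by summing over dyadic frequency blocks and using $2q>\alpha'$. Now apply (a).

(c) The inner product of $\mathcal H$ is translation invariant. Take difference quotients in (1), and pass to the limit using (a). ∎

**Lemma A.2 (The $\chi^2$ flow).** *Under Assumption 1, the equation $\partial_t\nu=\operatorname{div}(\nu\nabla(\nu/\pi))$ with $\nu_0=\mu_0$ has a global classical solution $\nu_t=f_t\pi$. It satisfies $B^{-2}\le f_t\le B^2$ and $\|f_t-1\|_{C^{\alpha'}}\lesssim\delta e^{-ct}$.*

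*Proof.* We use two classical estimates for linear uniformly parabolic equations (Ladyzhenskaya et al., 1968, Chapters III and IV).

- For an equation in divergence form with bounded coefficients and Hölder initial data, a bounded solution is uniformly Hölder continuous.
- Let $s>2$ be non-integer, and let the coefficients of a homogeneous non-divergence equation be bounded in the parabolic Hölder space of order $s-2$. Then the solution's norm of order $s$ on $[0,1]$ is controlled by the $C^s$ norm of its initial datum. On $[t-\frac12,t]$, for $t\ge1$, it is controlled by the $L^2$ norm of the solution on $[t-1,t]$.

The equation for $f$ is $\partial_tf=\operatorname{div}(f\nabla f)+f\nabla\log\pi\cdot\nabla f$. The maximum principle keeps $f$ in $[B^{-2},B^2]$, so the first estimate applies. The function $w=f^2-1$ solves
$$\partial_tw=f\,(\Delta w+\nabla\log\pi\cdot\nabla w).$$
Repeated use of the second estimate bounds $f$ in the parabolic space of order $\alpha'$, uniformly in time. These a priori bounds give global existence (ibid., Chapter V).

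By the Poincaré inequality,
$$\frac d{dt}\int(f-1)^2\pi=-2\int f|\nabla f|^2\pi\le-c\int(f-1)^2\pi .$$
Thus $\|w_t\|\lesssim\delta e^{-ct}$. Also $\|w_0\|_{C^{\alpha'}}\lesssim\delta$. One more use of the second estimate for $w$ completes the proof. ∎

**Lemma A.3 (One transport step).** *Let $J\ge J_0$ and $\rho=\pi_J$. Let $e\in H^{m-1}$ have mean zero, and suppose $\|v\|_{C_J^{m+1}}\le\Lambda^{-2}$. Then $\Phi=\mathrm{id}+v$ is a diffeomorphism. Put*
$$e^+=\Phi_\#(\rho+e)-\rho,\qquad g=e-\operatorname{div}(\rho v),\qquad V=U(e)+\|v\|_{m,J}.$$
*Then $U_0(e^+-g)+U_1(e^+-g)\lesssim V/\Lambda$ and $U_m(e^+)\le U_m(g)+CV/\Lambda$.*

*Proof.* Since $\|\nabla v\|_{C^m_J}\le1/\Lambda$, each $\Phi_t=\mathrm{id}+tv$ with $0\le t\le1$ is a diffeomorphism. Piola's identity gives
$$\partial_t\big(\rho\circ\Phi_t\,\det\nabla\Phi_t\big)=\operatorname{div}\big(\rho\circ\Phi_t\,\operatorname{adj}(\nabla\Phi_t)\,v\big).$$
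Integrate in $t$, and use $\Phi_\#(\rho\circ\Phi\,\det\nabla\Phi)=\rho$. This gives $e^+=\Phi_\#u$, where
$$u=g-\operatorname{div}(Gv),\qquad G=\int_0^1\big(\rho\circ\Phi_t\,\operatorname{adj}\nabla\Phi_t-\rho I\big)\,dt .$$
By (6), $\|G\|_{C^m_J}\lesssim1/\Lambda$. Hence $U(u-g)\lesssim V/\Lambda$ and $U(u)\lesssim V$. By (7), $\|u\|_{m-1,J}\lesssim\Lambda V$.

For the low norms, use
$$\Phi_\#u-u=-\operatorname{div}\int_0^1(\Phi_t)_\#(uv)\,dt .$$
For $l=0,1$, this gives $U_l(\Phi_\#u-u)\lesssim\|uv\|_{1,J}\lesssim V/\Lambda$.

For the top norm, let $\mathsf A=(\nabla\Phi)^{-1}$. Testing against smooth functions shows that
$$\partial_i\Phi_\#u=\Phi_\#\mathsf D_iu,\qquad \mathsf D_iu=\sum_l\partial_l(\mathsf A_{li}u).$$
Let $|a|=m$. Then $\mathsf D^au-\partial^au$ is the divergence of a sum of terms, each containing $m-1$ derivatives and at least one factor $\mathsf A-I$. Since $\|\mathsf A-I\|_{C^m_J}\lesssim1/\Lambda$,
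$$|\mathsf D^au-\partial^au|_\rho\lesssim\Lambda^{m-2}\|u\|_{m-1,J}\lesssim\Lambda^{m-1}V .$$
Finally, a change of variables gives $\int|\nabla(\varphi\circ\Phi)|^2\rho\le(1+C/\Lambda)\int|\nabla\varphi|^2\rho$. By duality, $\Phi_\#$ has norm at most $1+C/\Lambda$ for $|\cdot|_\rho$. Hence $U_m(\Phi_\#u)\le U_m(u)+CV/\Lambda$. ∎

**Lemma A.4 (Composition).** *If $\|v\|_{H^p}$ is small, then for $s=0,\dots,p$,*
$$\|u\circ(\mathrm{id}+v)\|_{H^s}\le(1+C\|v\|_{H^p})\|u\|_{H^s}.$$

*Proof.* Put $\Phi=\mathrm{id}+v$. Since $p-1>d/2$, we have $\|\nabla v\|_\infty\lesssim\|v\|_{H^p}$, so the case $s=0$ is a change of variables. For $s\le p-1$, multiplication by $\nabla v$ has norm at most $C\|v\|_{H^p}$ on $H^s$. The claim follows by induction on $s$ from
$$\|u\circ\Phi\|_{H^{s+1}}^2=\|u\circ\Phi\|_{H^s}^2+\big\|(I+\nabla v)^\top(\nabla u)\circ\Phi\big\|_{H^s}^2 .\qquad∎$$
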